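# A DRIFT DICHOTOMY FOR SIMULTANEOUS OPTIMIZATION AND ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of an objective whose unknown parameter drifts and is seen only through noisy observations that depend on the decisions. The optimality gap of the decisions actually used must tend to zero with probability 1. The decision set is compact, the parameter set is compact and convex, the data are continuous, the noise is Gaussian, and a nonincreasing bound $\delta_s$ on the drift at step $s$ is known.

For observations linear in the parameter we prove a dichotomy. Either the problem can be solved whenever $\delta_s\log s\to0$, or it cannot be solved for any bound with $\sum\delta_s=\infty$. A geometric obstruction, called a trap, decides which case holds. Both cases occur with convex objectives, and the order $1/\log s$ cannot be exceeded unless one decision is optimal for all parameters. The same dichotomy holds for semialgebraic observation models if convergence is required to be uniform over parameter paths. We also classify linear models under drift that does not vanish, and give a continuous nonlinear model with an intermediate critical drift.

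## I. INTRODUCTION

Ermoliev and Gaivoronski (1982, Section III) posed the following problem. A parameter $u_s$ changes with the iteration number $s$. A decision $x^s$ produces an observation with mean $\psi(x^s,u_s)$. The decisions are to be chosen so that

$$\phi(x^s,u_s)-\min_x\phi(x,u_s)\to0. \tag{1}$$

They treated two parts of it. Their Theorem 2 follows the minima of convex functions along a given sequence of estimates, under conditions that make its increments square summable. Their Theorem 4 estimates a parameter that does not move. The question of when (1) can be achieved with a moving unknown parameter was left unanswered.

The difficulty is that (1) applies to every decision. Only finitely many experiments can cost more than a given $\varepsilon$, while drift makes old information useless. New information must therefore come from decisions that are already nearly optimal.

For a fixed parameter, the resulting danger of incomplete learning is well known (Rothschild 1974; Borkar and Varaiya 1979). Aghion et al. (1991) found cases in which local experiments suffice. Lattimore and Munos (2014) gave conditions for bounded regret in structured bandits. Slivkins et al. (2025) and Karajgikar et al. (2026) characterized the success of greedy rules with finitely many decisions.

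For a changing parameter, Keller and Rady (1999) and Keskin and Zeevi (2018) studied incomplete learning in particular models. Regret or tracking rates are known for gradient, function-value and regression observations (Besbes et al. 2015; Cutler et al. 2023; Liu et al. 2025; Demidovich and Richtárik 2027). Bartók et al. (2014) classified all finite observation structures by cumulative regret, which permits costly experiments to recur. To our knowledge, no necessary and sufficient condition for (1) under drift has been given for a general class of observation models.

Theorem 1 gives such a condition for every continuous objective and every observation model linear in the parameter. For uniform convergence it also covers semialgebraic and analytic models. It shows that a problem in these classes which tolerates the drift $1/(s\log s)$ also tolerates the drift $1/\log^2s$. Theorem 2 shows that the logarithmic scale is the limit. Theorem 3 gives a simple sufficient condition for arbitrary continuous models, and Theorems 4 and 5 classify the linear ones.

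Our procedure uses set-membership estimation (Schweppe 1968) and experiments only where the current estimate guarantees a good outcome, as in safe exploration (Sui et al. 2015). Taking sets of possible states as the state of a game goes back at least to Reif (1984). The main new step is Lemma 2. It turns failures of this procedure, at arbitrarily fine resolutions, into one exact obstruction that applies to all procedures.

## II. A SIMPLE EXAMPLE

Let $x\in[-1,1]$ and $u=(\alpha,\theta)\in[-1,1]^2$. Writing $z^\pm=\max(\pm z,0)$, put

$$\phi(x,u)=(\theta x)^- -\alpha^+\theta x+\alpha^-x^2,\qquad \psi(x,u)=\big(\alpha,\ \theta\,(|x|-\tfrac12)^+\big). \tag{2}$$

The objective is convex in $x$ and Lipschitz in $u$, and the observation is linear in $u$. If $\alpha\le0$, then $x=0$ is optimal, and its observation confirms this. If $\alpha>0$, then one of $x=\pm1$ is optimal, and its observation identifies $u$. Thus every parameter has an optimal decision that confirms its own optimality.

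Now let $u$ drift. While $\alpha=-1$, good decisions reveal nothing about $\theta$, which can move unseen to either $1$ or $-1$. When $\alpha$ then rises to $1$, the sign of $\theta$ has to be guessed. However slow the drift is, this can happen infinitely often if its total length is infinite. We shall see that, for linear models, a general form of this mechanism is the only obstruction below the logarithmic scale.

## III. GENERAL PROBLEM

Throughout, $X$ is a compact metric space and $U$ is a compact convex subset of a normed space, possibly of infinite dimension. The known functions $\phi:X\times U\to R$ and $\psi:X\times U\to R^\ell$ are continuous. Put

$$\Delta(x,u)=\phi(x,u)-\min_{z\in X}\phi(z,u),\qquad X^*(u)=\{x\mid\Delta(x,u)=0\}.$$

A *drift bound* is a nonincreasing sequence $\delta=(\delta_s)$ of nonnegative numbers. A *$\delta$-path* is a nonrandom sequence in $U$ with $\|u_{s+1}-u_s\|\le\delta_s$. We observe

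$$h^s=\psi(x^s,u_s)+\xi^s,\qquad s=0,1,\ldots,$$

where the $\xi^s$ are independent standard Gaussian vectors. A *procedure* chooses $x^s$ from the earlier observations. It may be randomized and may depend on $\delta$.

The problem is *$\delta$-solvable* if one procedure achieves $\Delta(x^s,u_s)\to0$ with probability 1 on every $\delta$-path. It is *uniformly $\delta$-solvable* if one procedure has the stronger property that, for every $\varepsilon>0$,

$$\omega_\varepsilon(N):=\sup_{\delta\text{-paths}}\mathbf P\{\Delta(x^s,u_s)\ge\varepsilon\text{ for some }s\ge N\}\to0\quad\text{as }N\to\infty.$$

We consider two classes of models. Neither restricts $\phi$.

**(L)** $\psi(x,u)=g(x,A(x)u)$, where each $A(x)$ is linear and each $g(x,\cdot)$ is one-to-one.

**(D)** $X$ and $U$ lie in Euclidean spaces, and $X,U,\psi$ are definable in an o-minimal expansion of the real field. This includes semialgebraic $X,U$ with $\psi$ either semialgebraic or analytic near $X\times U$.

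For compact $V\subset U$, the set of *common $\varepsilon$-solutions* is the open set

$$G^\varepsilon(V)=\{x\in X\mid \Delta(x,v)<\varepsilon\text{ for all }v\in V\},\qquad G^\varepsilon(\emptyset)=X.$$

Parameters *agree on* $S\subset X$ if, for each $x\in S$, they give the same value of $\psi(x,\cdot)$. A nonempty compact set $V$ is *$\varepsilon$-blind* if its points agree on $G^\varepsilon(V)$. In other words, no decision that is good for all of them can tell them apart.

We use the same terms for finite lists of parameters, with repetitions allowed. There are three *$\varepsilon$-operations* on an $\varepsilon$-blind list $P$.

- *Addition:* append a parameter that agrees with the entries of $P$ on $G^\varepsilon(P)$.
- *Motion:* move the entries along Lipschitz curves $[0,1]\to U$, keeping the list $\varepsilon$-blind at every moment.
- *Deletion:* discard some entries, provided the remaining list is $\varepsilon$-blind.

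Each operation produces an $\varepsilon$-blind list and remains valid if $\varepsilon$ is decreased.

A **trap** is a finite sequence of $\varepsilon$-operations, for some $\varepsilon>0$, that leads from a one-point list to a list with no common $\varepsilon$-solution. It is *static* if it uses only additions. The definition involves neither the noise nor the drift bound.

In example (2), take $\varepsilon=1/4$, start from $(-1,1)$, add $(-1,-1)$, and raise $\alpha$ to $1$ in both entries. Since

$$\Delta(x,(\alpha,\pm1))=(\pm x)^-+\alpha^+(1\mp x)+\alpha^-x^2,$$

the common solutions stay in $(-\frac12,\frac12)$ and finally disappear. This is a trap. There is no static trap, because the self-confirming decisions of Section II survive every addition.

**THEOREM 1.** *Assume (L) or (D). Then the following are equivalent:*

(a) *there is no trap;*

(b) *the problem is uniformly $\delta$-solvable for every drift bound with $\delta_s\log s\to0$;*

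(c) *it is uniformly $\delta$-solvable for some drift bound with $\sum\delta_s=\infty$.*

*Under (L) they are also equivalent to:*

(d) *it is $\delta$-solvable for some drift bound with $\sum\delta_s=\infty$.*

Clearly (b) implies (c), and (c) implies (d). Section IV proves that (a) is necessary, and Sections V and VI prove that it is sufficient.

We use two facts about the noise. First, suppose that $x$ is used $N$ times in succession and that $\|\psi(x,u_s)-y\|\le\eta/2$ at these times. Given the past, the sample mean $\hat y$ satisfies

$$\mathbf P\{\|\hat y-y\|>\eta\}\le2\ell\exp(-N\eta^2/(8\ell)). \tag{3}$$

Second, for a fixed procedure, the likelihood ratio $\Lambda=d\mathbf P_0/d\mathbf P_1$ of two parameter sequences has one factor for each observation. The factor equals 1 when the two means coincide. For $L$ observations whose means differ by at most $b$, successive conditioning gives

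$$\mathbf E_1\Lambda^2\le e^{b^2L}. \tag{4}$$

The positive parts of Theorems 1–5 need only an exponential bound like (3). They therefore extend to martingale-difference noise with a known bound on its conditional variance. One truncates the observations at a level that makes the bias at most $\eta/4$ and applies Azuma's inequality.

## IV. LIMITS ON ALL PROCEDURES

**LEMMA 1.** *Assume that there is a trap with tolerance $\varepsilon$ and that $\sum\delta_s=\infty$. Then the problem is not uniformly $\delta$-solvable. Under (L), every procedure has a $\delta$-path on which $\Delta(x^s,u_s)\ge\varepsilon$ infinitely often with probability 1.*

*Proof.* Number the entries that ever occur in the trap $1,\ldots,p$, in order of insertion. We carry out the trap in discrete time. Its curves are Lipschitz and $\sum\delta_s=\infty$. Hence, from any starting time, a motion can be completed in finitely many steps, with each entry moving by at most $\delta_s$ at step $s$.

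*Uniform convergence.* Suppose that $\omega_\varepsilon(N)\to0$, and let $b$ be the diameter of $\psi(X\times U)$. Let $t_i$ be the time at which entry $i$ is due to be inserted, with $t_1=0$. Freeze the list at that time, and delay the insertion until a time $N_i>t_i$ such that

$$e^{b^2t_i}\omega_\varepsilon(N_i)<p^{-2}.$$

Let $P_s$ be the list at time $s$; it is empty before $N_1$. Let $u^i$ be the $\delta$-path that follows entry $i$ while it is present and is constant before and after. Denote the corresponding law by $\mathbf P_i$. Let $w_s$ be the first entry of $P_s$, with $w_s=u^1_0$ before $N_1$. Denote by $\mathbf P_0$ the law for the sequence $(w_s)$, which need not be a $\delta$-path.

Let $\tau$ be the first time at which $x^s\notin G^\varepsilon(P_s)$. It occurs by the end of the trap. Therefore the events

$$A_i=\{\text{entry }i\text{ is present at time }\tau\text{ and }\Delta(x^\tau,u^i_\tau)\ge\varepsilon\}$$

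cover the sample space.

From time $t_i$ until entry $i$ is deleted, $u^i_s$ and $w_s$ agree on $G^\varepsilon(P_s)$. This follows from the addition rule during the delay, and from blindness afterwards. On $A_i$, the likelihood factors with $t_i\le s<\tau$ consequently equal 1. If $\Lambda_i$ is the likelihood ratio of the first $t_i$ observations, then (4) and the Cauchy–Schwarz inequality give

$$\mathbf P_0(A_i)=\mathbf E_i[\Lambda_i1_{A_i}]\le\big(e^{b^2t_i}\omega_\varepsilon(N_i)\big)^{1/2}<1/p.$$

Summing over $i$ gives a contradiction.

*Models (L).* The parameters that agree with a given one on a given set form a convex set. Thus an addition can be replaced by duplicating an entry and moving the copy along a segment.

Carry out this modified trap from any starting time, without delays. Before its own insertion, let $u^i$ follow the path of the entry from which it is copied. After its deletion, or at the end of the trap, let it return along a segment to the initial point of the trap and wait for the others. We obtain a finite *block* of $p$ paths with the same first and last point.

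Now $u^i_s\in P_s$ from the start of the block for as long as entry $i$ has not been deleted. Define $\tau$ and $A_i$ within the block. Conditionally on any earlier history, $\mathbf P_i(A_i)=\mathbf P_0(A_i)$. If $i$ is chosen uniformly, a gap of at least $\varepsilon$ therefore occurs in the block with conditional probability at least $1/p$.

Concatenate such blocks, with independent choices of $i$. By Lévy's conditional Borel–Cantelli lemma, infinitely many such gaps occur with probability 1. Fubini's theorem gives a nonrandom path with the same property. ∎

The next limit comes from the noise. Its logarithmic scale is that of the law of Erdős and Rényi (1970) for moving averages.

**THEOREM 2.** *Assume that no decision is optimal for all $u\in U$. Then there is $c_0<\infty$ such that the problem is not $\delta$-solvable when $\limsup\delta_s\log s>c_0$. If some point of $U$ has no neighborhood with a common minimizer, one can take $c_0=0$.*

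*Proof.* By compactness, there are $v_1,\ldots,v_p$ and $\varepsilon>0$ with $G^\varepsilon(\{v_1,\ldots,v_p\})=\emptyset$. Let $D>0$ be the diameter of this set, and let $b$ be as above.

Consider a block of $2L$ steps in which the parameter moves at constant speed from $v_1$ to a uniformly chosen $v_i$ and back. Let $A_i$ be the event that the decision at the middle of the block has gap at least $\varepsilon$ for $v_i$. These events cover the sample space. Compare with the law $\mathbf P_0$ under which the parameter stays at $v_1$. By (4), given any earlier history,

$$\frac1p\sum_i\mathbf P_i(A_i)\ge\frac{e^{-b^2L}}p\sum_i\mathbf P_0(A_i)^2\ge p^{-2}e^{-b^2L}. \tag{5}$$

Suppose that $c>Db^2$ and $\delta_T\ge c/\log T$ for infinitely many $T$. Select such $T$ so that the intervals $[T/2,T]$ are disjoint. Fill each interval with independent blocks having $L=\lceil D\log T/c\rceil$, and stay at $v_1$ at other times. The result is a $\delta$-path, since $\delta$ is nonincreasing.

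The bounds (5) in one interval sum to at least a constant times $T^{1-Db^2/c}/\log T$, which tends to infinity. Lévy's lemma and Fubini's theorem again give a path on which (1) fails. Thus $c_0=Db^2$ will do. Under the last assumption of the theorem, $D$ can be taken arbitrarily small. ∎

## V. THE SETS OF COMMON ε-SOLUTIONS

Put $\varepsilon_n=2^{-n}$ and $G_n=G^{\varepsilon_n}$. Let $V^{+r}$ be the closed $r$-neighborhood of $V$ in $U$. For an $\varepsilon_n$-blind set $V$, let $[V]_n$ be the compact set of all parameters that agree with the points of $V$ on $G_n(V)$.

Let $r_1\ge r_2\ge\cdots$ be positive numbers. A *chain* is a finite sequence $(V_0,n_0),\ldots,(V_k,n_k)$ in which $V_0$ is a single point, the levels $n_i$ are nondecreasing, each $V_i$ is $\varepsilon_{n_i}$-blind, and

$$V_{i+1}\subset\big([V_i]_{n_i}\big)^{+r_{n_{i+1}}}.$$

Our procedure will work under the following condition.

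**(C)** The numbers $r_n$ can be chosen so that $G_n(V)\ne\emptyset$ whenever $(V,n)$ ends a chain.

A chain can be arbitrarily long, its sets can be infinite, and each link permits an error. The next lemma shows that these errors do not accumulate.

We first discretize the gap. Fix $n$. Cover $X$ by closed balls $C_1,\ldots,C_m$, and cover $U$ by finitely many closed balls of $U$. Take the balls so small that $\Delta$ oscillates by less than $\varepsilon_n/2$ on each product. Let $B_j$ be the union of those balls $B$ of $U$ for which $\Delta\ge\varepsilon_n$ somewhere on $C_j\times B$. Then $\Delta>\varepsilon_n/2$ on $C_j\times B_j$, and $\Delta<\varepsilon_n$ on $C_j\times(U\setminus B_j)$. Hence the compact set

$$H_n(V)=\bigcup\{C_j\mid V\cap B_j=\emptyset\}$$

satisfies

$$G_{n+1}(V)\subset H_n(V)\subset G_n(V). \tag{6}$$

Every nonempty compact $V$ contains a list $P$ of $m$ points with $H_n(P)=H_n(V)$: choose the $j$th point in $V\cap B_j$ whenever this set is nonempty. We call such a list a *skeleton* of $V$.

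**LEMMA 2.** *Assume (L) or (D). If there is no trap, then (C) holds.*

*Proof.* Fix a level $n$. Let $Z_k\subset U^k$ consist of the lists $P$ whose entries agree on $H_n(P)$. By (6), these lists are $\varepsilon_{n+1}$-blind. We have

$$Z_k=\bigcap_{j=1}^m\Big(\{z\mid z_1,\ldots,z_k\text{ agree on }C_j\}\ \cup\ \bigcup_{i=1}^k\{z\mid z_i\in B_j\}\Big).$$

Thus $Z_k$ is compact. Moreover, it has finitely many connected components, and any two points of a component are joined in it by a Lipschitz curve.

Under (L), this is because $Z_k$ is a finite union of compact convex sets. Under (D), $Z_k$ is definable. A definable set has finitely many components, each joined by continuous definable paths, and the coordinates of such a path are piecewise monotone (van den Dries 1998, Chapters 3 and 6). The path therefore has finite length and a Lipschitz parametrization.

Give lists the maximum distance, and let $\pi:U^{2m}\to U^m$ retain the last $m$ entries. There are only finitely many pairs consisting of a component $Z'$ of $Z_{2m}$ and a component $Z''$ of $Z_m$. All of these components are compact. We can therefore choose $r_n>0$ so that, for every pair,

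$$\operatorname{dist}(\pi Z',Z'')\le r_n\quad\Longrightarrow\quad\pi Z'\cap Z''\ne\emptyset. \tag{7}$$

Decrease the $r_n$ if necessary to make them nonincreasing.

We prove the following claim by induction along a chain.

*If $(V,n)$ ends a chain, then some list $P\subset V$ with $G_{n+1}(P)\subset G_n(V)$ can be reached from a one-point list by $\varepsilon_{n+1}$-operations.*

The claim proves the lemma, since $G_n(V)=\emptyset$ would give a trap. It is clear for the first member of a chain.

Suppose that $P$ has been found for $(V,n)$, and let $(V',n')$ be the next member. We now use the balls, skeletons and sets $Z_k$ of level $n'$, and operations with tolerance $\varepsilon_{n'+1}$. The earlier operations remain valid at this tolerance.

Let $R$ be a skeleton of $[V]_n$ and let $P'$ be a skeleton of $V'$. Choose a list $Q\subset[V]_n$ within distance $r_{n'}$ of $P'$. By (6),

$$H_{n'}(R,Q)=H_{n'}([V]_n)\subset G_n(V),\qquad H_{n'}(P')\subset G_{n'}(V').$$

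Hence $(R,Q)$ belongs to a component $Z'$ of $Z_{2m}$, and $P'$ belongs to a component $Z''$ of $Z_m$.

All points of $[V]_n$ agree on $G_n(V)$, which contains $G_{n'+1}(P)$. So we may add the entries of $R$ and $Q$ to $P$, one at a time, and then delete $P$. By (7), there is a list $z\in Z'$ with $\pi z\in Z''$. Move $(R,Q)$ to $z$ within $Z'$, delete the first $m$ entries, and move $\pi z$ to $P'$ within $Z''$. Finally,

$$G_{n'+1}(P')\subset H_{n'}(P')\subset G_{n'}(V').$$

This completes the induction. ∎

Noisy observations give only approximate agreement. The next lemma deals with this.

**LEMMA 3.** *For every $n$ and $\rho>0$ there are a finite nonempty $F\subset X$ and $\eta>0$ with the following property. Let $\emptyset\ne W\subset K\subset U$ be compact, and assume that*

$$\operatorname{diam}\psi(x,K)\le2\eta\quad\text{for all }x\in F\cap G_n(W).$$

*Then there is an $\varepsilon_n$-blind set $V$ such that*

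(a) $V\subset W^{+\rho}$ *and* $K\subset([V]_n)^{+\rho}$;

(b) *if $G_n(V)\ne\emptyset$, then $F\cap G_n(W)\ne\emptyset$.*

*Proof.* Otherwise, take counterexamples $W_i\subset K_i$ for $\eta=1/i$ and finite $1/i$-nets $F_i$ of $X$. Along a subsequence, $W_i\to V$ and $K_i\to K\supset V$ in the Hausdorff distance.

Let $x\in G_n(V)$, and choose $x_i\in F_i$ with $x_i\to x$. Since $\max_{v\in V}\Delta(x,v)<\varepsilon_n$, we have $x_i\in G_n(W_i)$ for large $i$. Passing to the limit shows that $\psi(x,\cdot)$ is constant on $K$.

Thus $V$ is $\varepsilon_n$-blind and $K\subset[V]_n$. This $V$ satisfies (a) and (b) for all large $i$, which is a contradiction. ∎

## VI. A SIMULTANEOUS OPTIMIZATION AND ESTIMATION PROCEDURE

Assume (C). Put $\rho_n=r_n/3$, and take $F_n,\eta_n$ from Lemma 3 with $\rho=\rho_{n+1}$. Fix an order on each $F_n$.

The procedure works in rounds. A round has a level $n$ and a sample size $N$. It receives the output $K_{\rm old}$ of the preceding round; for the first round, $K_{\rm old}=\emptyset$.

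1. Set $K=U$ and $W=K_{\rm old}^{+\rho_n}$.
2. While $F_n\cap G_n(W)$ contains a point not yet used in this round, take the first such point $x$. Use it $N$ times and compute the sample mean $\hat y$. Remove from both $K$ and $W$ all $v$ with $\|\psi(x,v)-\hat y\|>\eta_n$.
3. Output $K$.

As $W$ shrinks, more decisions become available. If $W$ becomes empty, all of $F_n$ is used. The output is defined by the estimates of the current round alone, which lets the procedure recover from errors.

**LEMMA 4.** *Assume (C) and $\delta_s\log s\to0$. Then the problem is uniformly $\delta$-solvable.*

*Proof.* We shall raise the level by at most one between rounds.

*Step 1: the procedure never stalls.* We claim that, whatever the observations, each round uses at least one point. We also claim that the output of a round of level $n$ is either empty or satisfies

$$K\subset([V]_n)^{+\rho_{n+1}}\quad\text{for some }(V,n)\text{ that ends a chain}. \tag{8}$$

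Consider the final sets $W\subset K$ of the round. If $W=\emptyset$, all of $F_n$ has been used. If in this case $K$ contains a point $w$, apply Lemma 3 to $\{w\}\subset K$. It gives a chain $(\{w\},n),(V,n)$ satisfying (8).

If $W\ne\emptyset$, then $K_{\rm old}\ne\emptyset$. By induction, $K_{\rm old}$ satisfies (8) for some $(V',n')$ with $n'\in\{n-1,n\}$. Lemma 3, applied to $W\subset K$, gives an $\varepsilon_n$-blind set

$$V\subset W^{+\rho_{n+1}}\subset([V']_{n'})^{+3\rho_n}.$$

Thus $(V,n)$ extends the chain, and (8) holds. By (C), $G_n(V)\ne\emptyset$. By Lemma 3(b), at least one point was used.

*Step 2: the schedule.* Choose $0<\lambda_n\le\rho_{n+1}$ so that changing $u$ by at most $\lambda_n$ changes $\psi$ by at most $\eta_n/2$ and $\Delta$ by at most $\varepsilon_n$. In a round of level $n$ starting at time $t$, use $N=\lceil a_n\log(t+2)\rceil$, where $a_n$ is so large that

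$$2\ell|F_n|\exp(-N\eta_n^2/(8\ell))\le(t+2)^{-2}\quad\text{for all }t\ge0.$$

Since $\delta_t\log t\to0$, there are integers $T_1<T_2<\cdots$ such that

$$|F_n|\,N\delta_t\le\lambda_n\quad\text{for }t\ge T_n. \tag{9}$$

Act arbitrarily until $T_1$, and then start at level 1. Pass from level $n$ to level $n+1$ when a round ends at a time at least $T_{n+1}$. By (9), the parameter moves by at most $\lambda_n$ during a round of level $n$.

*Step 3: convergence.* Call a round starting at $t$ *accurate* if each of its sample means is within $\eta_n$ of the corresponding $\psi(x,u_t)$. By (3), it is inaccurate with conditional probability at most $(t+2)^{-2}$.

The output of an accurate round contains $u_t$. Hence the initial set $W$ of the next round contains $u_{t'}$, where $t'$ is the starting time of that round. If that round is also accurate, $u_{t'}$ is never removed from $W$. Writing $n'$ for its level, every decision in it then satisfies

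$$\Delta(x^s,u_s)\le\Delta(x^s,u_{t'})+\varepsilon_{n'}<2\varepsilon_{n'}. \tag{10}$$

By Step 1, the rounds have distinct starting times. The probability that any round starting after $T$ is inaccurate is therefore at most $\sum_{t\ge T}(t+2)^{-2}$, on every path.

Finally, the length of a round is bounded by a nonrandom function of its starting time. So for any $n$ and $T$ there is a nonrandom time after which the current round and its predecessor both have level at least $n$ and start after $T$. Together with (10), this proves uniform convergence. ∎

Lemmas 1, 2 and 4 complete the proof of Theorem 1.

Lemma 4 uses neither (L) nor (D). Condition (C) can also be checked directly, as follows.

**THEOREM 3.** *Let $\psi$ be any continuous model. Assume that*

(a) *each set $X^*(u)$ is connected;*

(b) *if $x\in X^*(u)$ and $v$ agrees with $u$ on a neighborhood of $x$, then $x\in X^*(v)$.*

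*Then the problem is uniformly $\delta$-solvable whenever $\delta_s\log s\to0$.*

*Proof.* Put $\mu(V)=\min_x\max_{v\in V}\Delta(x,v)$. We claim that for each $n$ there is $\sigma_n>0$ such that no $\varepsilon_n$-blind set has $0<\mu(V)\le\sigma_n$.

Otherwise there are $\varepsilon_n$-blind sets $V_i\to V$ with $0<\mu(V_i)\to0$. Then $\mu(V)=0$, and $V$ is $\varepsilon_n$-blind by the limit argument of Lemma 3. Choose $v_i\in V_i$ and $x_i\in X^*(v_i)$. Along a subsequence, $v_i\to v\in V$ and $x_i\to x\in X^*(v)$.

By (b), $X^*(v)\cap G_n(V)$ is exactly the set of common minimizers of $V$. It is therefore nonempty, closed and open in $X^*(v)$. By (a), it contains $x$. Hence $x_i\in G_n(V_i)$ for large $i$, and (b) gives $\mu(V_i)=0$. This contradiction proves the claim.

Choose nonincreasing $r_n>0$ so that changing $u$ by at most $r_n$ changes $\Delta$ by at most $\sigma_n$. If a member $(V,n)$ of a chain has a common minimizer, then so does $[V]_n$, by (b). The next member $(V',n')$ has $\mu(V')\le\sigma_{n'}$, and so $\mu(V')=0$. Induction gives (C), and Lemma 4 applies. ∎

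For example, let $X$ be a convex body and let $U$ be the set of all convex 1-Lipschitz functions $X\to[0,1]$, with the uniform norm. Put $\phi(x,u)=\psi(x,u)=u(x)$. This is the minimization of an unknown drifting convex function from noisy values. Local minima are global, so Theorem 3 applies. No neighborhood of the zero function has a common minimizer. By Theorem 2, the whole sequence of queries can be made asymptotically optimal if and only if $\delta_s\log s\to0$.

## VII. CLASSIFICATION OF LINEAR MODELS

It remains to consider summable drift. The necessity part of the next lemma iterates the usual argument with indistinguishable alternatives (compare Lattimore and Munos 2014).

**LEMMA 5.** *Let $\psi$ be any continuous model. If there is a static trap, the problem is not solvable even for $\delta=0$. Otherwise it is $\delta$-solvable whenever $\sum\delta_s<\infty$.*

*Proof.* Let $v_0,\ldots,v_p$ be a static trap, and put $S_i=G^\varepsilon(\{v_0,\ldots,v_i\})$. Suppose that a procedure succeeds for all constant parameters. Under $v_0$, its decisions eventually lie in $S_0$ with probability 1.

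On the event that $x^s\in S_{i-1}$ for all $s\ge N$, the laws under $v_0$ and $v_i$ are equivalent, because all likelihood factors from time $N$ on equal 1. By induction, the decisions under $v_0$ eventually lie in each $S_i$ with probability 1. This is impossible, since $S_p=\emptyset$.

Now assume that there is no static trap. For finite nonempty $S\subset X$, write

$$f_S(v)=\max_{x\in S}\Delta(x,v),\qquad d_S(u,v)=\max_{x\in S}\|\psi(x,u)-\psi(x,v)\|.$$

A *test of level $n$* is a triple $(S,u,\eta)$, with $\eta>0$, such that $d_S(u,v)\le3\eta$ implies $f_S(v)<\varepsilon_n$.

There is such a test for each $u$. Among the lists obtained from $(u)$ by $\varepsilon_{n+1}$-additions, choose a list $P$ that meets the largest number of the sets $B_j$ of level $n$. By (6), $H_n(P)\ne\emptyset$. Any $v$ that agrees with $u$ on $H_n(P)$ can be added. By maximality this leaves $H_n(P)$ unchanged, so $\Delta(\cdot,v)<\varepsilon_n$ on $H_n(P)$. Thus the compact set

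$$\{v\mid\max_{x\in H_n(P)}\Delta(x,v)\ge\varepsilon_n\}$$

is covered by the open sets $\{v\mid\|\psi(x,v)-\psi(x,u)\|>3\eta\}$, where $x\in H_n(P)$ and $\eta>0$. A finite subcover gives the test.

By compactness, there is a finite family $\mathcal T_n$ of tests such that every $v$ satisfies $d_S(u,v)<\eta$ for one of them. To run a test, sample every $x\in S$. The test *passes* if every sample mean is within $2\eta$ of $\psi(x,u)$. In round $q$, run tests from $\mathcal T_{n(q)}$ until one passes or none is left. Let $f_q$ be the function $f_S$ of the last test run.

The path converges to some $u_\infty$, with the known bound $\|u_s-u_\infty\|\le\sum_{t\ge s}\delta_t$. Let $n(q)\to\infty$ slowly enough, and let the sample sizes grow fast enough. Then (3) and the Borel–Cantelli lemma show that, with probability 1, all means in every sufficiently late round differ from $\psi(x,u_\infty)$ by at most the smallest $\eta$ in $\mathcal T_{n(q)}$. In such a round some test passes, and $f_q(u_\infty)<\varepsilon_{n(q)}$.

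We must also control the tests that fail. In round $q\ge2$, run the tests in increasing order of the score

$$\min_{1\le i<q}\big(\|f_S-f_i\|_\infty+1/i\big).$$

The functions $f_S$ form a totally bounded family, by the Arzelà–Ascoli theorem. For fixed $k$ and $\sigma>0$, only finitely many $f_q$ can therefore be farther than $\sigma$ from all of $f_k,\ldots,f_{q-1}$. So the score of the last test in round $q$ tends to zero, and the earlier tests in that round have no larger score. Every test run in a late round is thus uniformly close to some $f_i$ with $i$ large. It follows that $\Delta(x^s,u_\infty)\to0$, which gives (1). ∎

Theorems 1 and 2 and Lemma 5 together give the following classification.

**THEOREM 4.** *Assume (L). Then exactly one row of the table applies.*

| Geometry | The problem is $\delta$-solvable |
|---|---|
| A static trap | for no $\delta$ |
| A trap, but no static trap | if and only if $\sum\delta_s<\infty$ |
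| No trap, and no common minimizer on $U$ | if $\delta_s\log s\to0$, and not if $\limsup\delta_s\log s>c_0$ |
| A common minimizer on $U$ | for every $\delta$ |

*In the third row $c_0$ is finite, and $c_0=0$ if some parameter has no neighborhood with a common minimizer.*

The two-armed bandit with means in $[0,1]^2$ belongs to the first row, and example (2) to the second. The example after Theorem 3 belongs to the third.

Traps also govern drift that does not vanish. For a constant bound $\delta_s=\delta$, define the best attainable frequency of bad decisions by

$$M(\varepsilon,\delta)=\inf_{\text{procedures}}\ \sup_{\delta\text{-paths}}\ \limsup_{T\to\infty}\frac1T\sum_{s<T}\mathbf P\{\Delta(x^s,u_s)\ge\varepsilon\}.$$

This is a long-run version of the lenient regret of Merlis and Mannor (2021). Call the problem *observable* if every set of parameters that agree on all of $X$ has a common minimizer.

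**THEOREM 5.** *Assume (L). For each sufficiently small $\varepsilon>0$ there are $c,C>0$ such that, for all sufficiently small $\delta>0$:*

(a) $M(\varepsilon,\delta)=0$ *if $U$ has a common minimizer;*

(b) $e^{-C/\delta}\le M(\varepsilon,\delta)\le e^{-c/\delta}$ *if it has none and there is no trap;*

(c) $c\delta\le M(\varepsilon,\delta)\le C\delta\log(1/\delta)$ *if there is a trap and the problem is observable;*

(d) $M(\varepsilon,\delta)\ge c$ *if the problem is not observable.*

*Proof.* Part (a) is clear. In (d), some $p$ constant parameters give the same law and have no common $\varepsilon$-solution. Hence $M\ge1/p$.

For the lower bound in (b), concatenate the blocks of (5) with $L=\lceil D/\delta\rceil$. For the lower bound in (c), concatenate the blocks of Lemma 1, which now have length $O(1/\delta)$. In both cases the reverse Fatou lemma transfers the bound from the random path to the supremum over nonrandom paths.

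For the upper bound in (b), run the procedure of Section VI at a fixed level with $2\varepsilon_n\le\varepsilon$, taking $N=\lfloor\lambda_n/(|F_n|\delta)\rfloor$. Each round lasts between $N$ and $|F_n|N$ steps. By (3), it is inaccurate with conditional probability at most $C'e^{-c'/\delta}$. By (10), bad decisions occur only in the first round, in inaccurate rounds, and in their immediate successors. This gives the bound.

For the upper bound in (c), observability gives a finite $F\subset X$ and $\eta>0$ with the following property: every compact $K$ with $\operatorname{diam}\psi(x,K)\le2\eta$ for all $x\in F$ has a common $\varepsilon/2$-solution. Otherwise a Hausdorff limit, as in Lemma 3, would agree on $X$ and have no common minimizer.

Sample each point of $F$ a total of $\lceil C''\log(1/\delta)\rceil$ times. Let $K$ consist of the parameters that fit all the sample means within $\eta$. Use a point of $G^{\varepsilon/2}(K)$ for $\lfloor c''/\delta\rfloor$ steps, and repeat. For large $C''$ and small $c''$, (3) and uniform continuity show that all of these last steps have gap less than $\varepsilon$, with probability at least $1-\delta$. The sampling occupies a fraction $O(\delta\log(1/\delta))$ of the time. ∎

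## VIII. THE ROLE OF THE ASSUMPTIONS

Continuity of $\psi$ alone does not exclude intermediate thresholds for $\delta$-solvability.

Let $\Gamma\subset[-1,1]^2$ be the von Koch curve with endpoints $(\pm1,0)$, and put $d=\log4/\log3$. Its standard parametrization $\gamma$ satisfies $\|\gamma(a)-\gamma(b)\|^d\asymp|a-b|$. Enlarge the parameter in (2) to $(\alpha,\theta,\zeta)\in[-1,1]^3$. Keep $\phi$, and append to $\psi$ the two coordinates $f$ and $\theta f$, where

$$f=1\big/\log\big(10/\operatorname{dist}((\theta,\zeta),\Gamma)\big),\qquad f=0\text{ on }\Gamma.$$

**THEOREM 6.** *For $\delta_s=(s+1)^{-\beta}$ with $\beta>0$, this problem is $\delta$-solvable if and only if $\beta>\log3/\log4$.*

*Proof.* Suppose that $\beta d\le1$. Then $\sum\delta_s^d=\infty$, so a $\delta$-path can traverse $\Gamma$ from any starting time. In the trap for (2), replace the addition by duplicating the first entry and moving the copy along $\Gamma$. The new observations vanish there. The block argument of Lemma 1 then shows that the problem is not $\delta$-solvable.

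Suppose that $\beta d>1$, and choose $\kappa>0$ with $(\beta-\kappa)d>1$. Divide time into windows, where a window starting at $s\ge2$ has length $\lceil s^\kappa\rceil$. Within it, the parameter moves by $O(s^{\kappa-\beta})$. With probability 1, the window averages of the noise are $O(s^{-\kappa/3})$. Thus every window estimates $\alpha$ with error $o(1)$.

In each window use $x=0$ if the latest estimate of $\alpha$ is nonpositive. Otherwise use $x=\pm1$, according to the sign of the latest estimate of $\theta$. The initial estimates are arbitrary.

Call a window *informative* if it uses $x=\pm1$ or its observed mean of $f$ exceeds $\log^{-2}s$. Only in such windows is $\theta$ estimated. We use the second coordinate in the first case, and the ratio of the last two means in the second. The error is $o(1)$.

In every other late window, $(\theta,\zeta)$ comes within $10\exp(-\frac12\log^2s)$ of a point $\gamma(a)$. Between two consecutive such windows, $a$ changes by $O(s^{(\kappa-\beta)d})$. These bounds are summable. So $\theta$ changes by $o(1)$ over any run of such windows that starts late.

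If there are infinitely many informative windows, both estimation errors therefore tend to zero, and (1) follows. Otherwise the decision is eventually always $0$, and $\alpha_s^+\to0$. Then (1) follows from $\Delta(0,u)=\alpha^+|\theta|$. ∎

We have not decided whether statement (d) of Theorem 1 implies $\delta$-solvability for all $\delta_s=o(1/\log s)$ under (D). We have also not determined the best $c_0$ when minimizers can be chosen locally constant, or removed the logarithmic factor in Theorem 5(c). The procedures establish what can be achieved with the available information, and no bound on their computational cost is claimed.

## REFERENCES

Aghion, P., P. Bolton, C. Harris and B. Jullien (1991) Optimal learning by experimentation. Review of Economic Studies, 58.

Bartók, G., D. Foster, D. Pál, A. Rakhlin and C. Szepesvári (2014) Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 39.

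Besbes, O., Y. Gur and A. Zeevi (2015) Non-stationary stochastic optimization. Operations Research, 63.

Borkar, V. and P. Varaiya (1979) Identification and adaptive control of Markov chains. Memorandum UCB/ERL M79/69, University of California, Berkeley.

Cutler, J., D. Drusvyatskiy and Z. Harchaoui (2023) Stochastic optimization under distributional drift. Journal of Machine Learning Research, 24.

Demidovich, Y. and P. Richtárik (2027) Drift, computation, and prediction: toward an optimization foundation for continual learning. arXiv:2612.43520.

Erdős, P. and A. Rényi (1970) On a new law of large numbers. Journal d'Analyse Mathématique, 23.

Ermoliev, Yu. and A.A. Gaivoronski (1982) Simultaneous nonstationary optimization, estimation and approximation procedures. CP-82-16, International Institute for Applied Systems Analysis, Laxenburg, Austria.

Karajgikar, V.S., J.S. Borrero and C. Vogiatzis (2026) Minimum information for bounded regret: greedy maximum-likelihood learning with deterministic feedback. arXiv:2612.30808.

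Keller, G. and S. Rady (1999) Optimal experimentation in a changing environment. Review of Economic Studies, 66.

Keskin, N.B. and A. Zeevi (2018) On incomplete learning and certainty-equivalence control. Operations Research, 66.

Lattimore, T. and R. Munos (2014) Bounded regret for finite-armed structured bandits. arXiv:1411.2919.

Liu, X., D. Baudry, J. Zimmert, P. Rebeschini and A. Akhavan (2025) Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980.

Merlis, N. and S. Mannor (2021) Lenient regret for multi-armed bandits. Proceedings of the AAAI Conference on Artificial Intelligence, 35.

Reif, J.H. (1984) The complexity of two-player games of incomplete information. Journal of Computer and System Sciences, 29.

Rothschild, M. (1974) A two-armed bandit theory of market pricing. Journal of Economic Theory, 9.

Schweppe, F.C. (1968) Recursive state estimation: unknown but bounded errors and system inputs. IEEE Transactions on Automatic Control, 13.

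Slivkins, A., Y. Xu and S. Zuo (2025) Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.

Sui, Y., A. Gotovos, J. Burdick and A. Krause (2015) Safe exploration for optimization with Gaussian processes. Proceedings of the 32nd International Conference on Machine Learning.

van den Dries, L. (1998) Tame Topology and O-minimal Structures. Cambridge: Cambridge University Press.
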